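\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsthm,parskip}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\proj}{\mathbf{proj}_{\cH}}
\newcommand{\res}{\mathbf{res}}
\newcommand{\tr}{\operatorname{tr}}

\title{Gradient Methods for Multi-value Expansion Planning\\ with Degenerate Dispatch Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilevel planning problems in which investments change the constraint matrix of a convex dispatch model.
Degleris, El Gamal, and Rajagopal proved that gradient descent finds an $\epsilon$-stationary plan in $O(\epsilon^{-2})$ iterations if the dispatch is strongly convex and, at every plan, has independent binding constraints and strict complementarity.
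These conditions forbid any change in congestion.
We remove all three when costs and right-hand sides carry Gaussian noise of any positive variance.
The expected value of every bounded function of dispatch and prices is then an entire function of the plan, with explicit bounds that involve no condition number and no dimension.
With a new unbiased gradient estimator, gradient descent needs $O(\epsilon^{-2})$ iterations, even for linear programs with discontinuous prices.
For strongly convex costs and smooth objectives such as emissions, ordinary implicit gradients with a small dither attain this rate on any sufficiently large fixed set of perturbed scenarios.
Finally, for each fixed $q$, we reduce the number of sequential rounds of dispatch solves to $O(\epsilon^{-1-1/q})$, with polynomial work per round.
\end{abstract}

\section{Introduction}

A grid planner chooses capacities, and a market then decides how they are used.
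Degleris, El Gamal, and Rajagopal~\cite{DER} call the resulting bilevel problem \textit{multi-value expansion planning} and solve it by differentiating through the market.
Their convergence theorem~\cite[Theorem~2]{DER} bounds the number of projected gradient iterations by $O(\epsilon^{-2})$.

That theorem assumes a strongly convex dispatch cost.
It also assumes the linear independence constraint qualification (LICQ) and strict complementarity at every allowable plan.
Together these force the same constraints to bind at all plans, and small perturbations cannot in general make them hold~\cite[Section~2]{JHHZ}.
An investment that relieves a congested line is therefore outside the theorem.
Without these conditions, the planner's objective can have kinks and jumps.

In this paper, we show that uncertainty in costs and loads can replace all three conditions.
Our results concern any convex dispatch model with Gaussian noise of level $\sigma>0$ in its linear costs and right-hand side. The constraint matrix is not perturbed.
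We first prove that the expected objective is entire and bound all its derivatives (Theorem~\ref{thm:entire}).
We then derive unbiased gradient estimators with bounded variance (Theorem~\ref{thm:gradient}).
These give our main result, Theorem~\ref{thm:main}, which establishes the $O(\epsilon^{-2})$ rate across arbitrary changes of the binding constraints.
Its constant is explicit, whereas the constant in~\cite{DER} comes from a compactness argument.
Theorem~\ref{thm:rounds} lowers the exponent for sequential dispatch rounds from $2$ to $1+1/q$.
The price is a polynomial dependence on $1/\sigma$ and polynomially many dispatch solves per iteration, which can run in parallel.

\section{Literature review}

\paragraph{Bilevel problems with changing active sets.}
Finite-time results in this setting generally use a weaker notion of stationarity.
Kornowski et al.~\cite{KPWZS} find a $(\delta,\epsilon)$-Goldstein point, at which some convex combination of gradients within distance $\delta$ is small, using $\tilde O(K\delta^{-1}\epsilon^{-3})$ oracle calls in dimension $K$.
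Closest to our model, Khanduri et al.~\cite{KTZLH} average over random lower-level costs.
They prove that the average is differentiable and reach a Goldstein point in $\tilde O(\delta^{-1}\epsilon^{-4})$ iterations.
Both works assume strong convexity, LICQ, and a constant constraint matrix.
Hong and Grigas~\cite{HG} optimize a barrier surrogate.
Yang, Jiang, and Yue~\cite{YJY} allow nonunique lower-level solutions and randomize the upper-level variable, assuming a locally Lipschitz objective.
In these last two works the lower-level feasible set is fixed.
We bound the ordinary projected gradient, let the matrix vary, and allow discontinuous functions of the multipliers.

\paragraph{Smoothing by random data.}
If a parameter only translates the noise, expectation is a convolution.
This underlies perturbed optimizers~\cite{Berthet} and smoothness results for bilevel linear programs with random right-hand side~\cite{Claus}.
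Line susceptances multiply the dispatch variables, so that argument does not apply to transmission planning.
To our knowledge, the bounds in Theorems~\ref{thm:entire} and~\ref{thm:gradient} for a varying matrix are new.

\paragraph{Techniques.}
Changing variables through optimality conditions is familiar from objective perturbation~\cite{CMS}, where strong convexity controls the Jacobian.
The Gaussian formula we use is the finite-dimensional form of Ramer's~\cite{Ramer}.
Our contribution is to control this Jacobian by monotonicity and symmetry alone.
Generic nondegeneracy goes back to~\cite{SR}, and our descent lemma is standard~\cite{GLZ}.
Comparing noisy trajectories by relative entropy is a device from learning theory~\cite{PJL}.
The exponent $1+1/q$ is that of higher-order methods for smooth functions~\cite{Birgin}.

\section{Expansion planning with uncertain data}

\subsection{Dispatch model}

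A plan is a vector $\eta$ in a compact box $\cH\subset\R^K$.
Let $\xi=(u,v)\in\R^N\times\R^M$ be standard Gaussian, let $D=N+M$, and fix $\sigma>0$.
Adding noise to the dispatch model of~\cite{DER} gives
\begin{equation}\label{eq:dispatch}
\begin{array}{ll}
\textrm{minimize} & c(x)-\sigma u^Tx\\
\textrm{subject to} & A(\eta)x\le b(\eta)-\sigma v .
\end{array}
\end{equation}
A Gaussian draw can make this problem infeasible.
We therefore cap quantities and prices, and clear the market at a saddle point of
\begin{equation}\label{eq:saddle}
\mathcal L(x,\lambda)=c(x)-\sigma u^Tx+\lambda^T\big(A(\eta)x-b(\eta)+\sigma v\big)-\tfrac{\nu}{2}\|\lambda\|^2
\end{equation}
over $z=(x,\lambda)\in\cY=\mathcal X\times\Lambda$.
The main case is $\nu=0$; taking $\nu>0$ softens the constraints by a quadratic penalty.
We write $z^*(\eta,\xi)=(x^*,\lambda^*)$ for the saddle point of least norm.
Unmarked norms are Euclidean or operator norms.

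\begin{assumption}[Convex costs]\label{as:first}
The cost $c$ is convex and twice continuously differentiable.
\end{assumption}

\begin{assumption}[Bounded domain]
The sets $\mathcal X$ and $\Lambda$ are nonempty polytopes, and $\|z\|\le R$ on $\cY$.
\end{assumption}

\begin{assumption}[Affine coefficients]
We have $A(\eta+d)=A(\eta)+A_d$ and $b(\eta+d)=b(\eta)+b_d$, where $A_d$ and $b_d$ are linear in $d$, $\|A_d\|_F\le a\|d\|$, and $\|b_d\|\le\beta\|d\|$.
\end{assumption}

\begin{assumption}[Bounded objective]\label{as:last}
The planner's objective $h:\cY\to[-\bar h,\bar h]$ is Borel measurable.
\end{assumption}

These four assumptions are in force throughout, and they make $z^*$ well defined for all $\eta\in\R^K$.
Our iteration bounds depend on the problem only through $\bar h$ and
\[
\omega=(aR+\beta)/\sigma,
\]
both of which we take to be positive.

\paragraph{Discussion of assumptions.}
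Linear costs and redundant constraints are allowed.
Taking $\Lambda=[0,\bar\lambda]^M$ prices constraint violations at $\bar\lambda$, as with a value of lost load.

Suppose, as in~\cite{DER}, that $\nu=0$, $c$ is strongly convex, and Slater's condition holds on $\cH$.
Then suitable caps matter only for rare draws.
By compactness, there are $\rho>0$ and a finite set that contains, for each $\eta\in\cH$, a point $\hat x$ with $A(\eta)\hat x\le b(\eta)-2\rho\mathbf 1$.
If $\|\sigma\xi\|_\infty\le\rho$, comparison with $\hat x$ bounds the solution of~\eqref{eq:dispatch} uniformly.
It also bounds $\rho\|\lambda\|_1$, for every multiplier $\lambda$, by the suboptimality of $\hat x$.
For large enough boxes, every primal-dual solution of~\eqref{eq:dispatch} is thus a saddle point, and the $x$ part of a saddle point is unique.
So $x^*$ solves~\eqref{eq:dispatch} at all plans simultaneously, except with probability at most $2De^{-\rho^2/(2\sigma^2)}$.

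\subsection{Planning problem}

Consider $S\ge1$ arbitrary scenarios $(c_s,A_s,b_s)$ that satisfy the assumptions with common constants.
Scenarios may be repeated.
Given investment costs $\gamma\in\R^K$, the \textit{expected} and \textit{realized} objectives are
\[
J(\eta)=\gamma^T\eta+\frac1S\sum_{s=1}^S\E\,h(z_s^*(\eta,\xi)),
\qquad
\hat J(\eta)=\gamma^T\eta+\frac1S\sum_{s=1}^S h(z_s^*(\eta,\xi_s)),
\]
where $\xi_1,\dots,\xi_S$ are independent draws that are then held fixed.
Minimizing $\hat J$ is the finite-scenario problem of~\cite{DER} after one perturbation of its data.
For a step size $\alpha$, we call $\eta$ \textit{$\epsilon$-stationary} for $f$ if
\[
\res_f(\eta)=\alpha^{-1}\|\eta-\proj(\eta-\alpha\nabla f(\eta))\|\le\epsilon .
\]
This is the residual of~\cite{DER}, divided by the step size.
As in~\cite{DER}, dispatch problems are solved exactly.

\section{Illustrative examples}

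Three scalar examples with $\nu=0$ show what can be expected.
Let $\varphi$ and $\mathsf N$ be the standard Gaussian density and distribution function.

\paragraph{A constraint that starts to bind.}
Let the operator minimize $x^2/2$ subject to $x\ge\eta$, and take $\gamma=-1$ and $h=2x$.
Without noise the objective is $|\eta|$, so no gradient is small, although strict complementarity fails only at $\eta=0$.
With noise and inactive caps, $\hat J'(\eta)=S^{-1}\sum_s\operatorname{sign}(\eta+\sigma v_s-\sigma u_s)$.
For odd $S$ this has modulus at least $1/S$ wherever it exists.
A guarantee for $\hat J$ therefore needs $S$ to grow with $1/\epsilon$.

\paragraph{Scarcity pricing.}
Take $A=0$, $b(\eta)=\eta$, $\Lambda=[0,1]$, and $h=\lambda$.
The price is one when load $\sigma v$ exceeds capacity $\eta$, and zero otherwise.
Its derivative vanishes almost surely, but its mean $\mathsf N(-\eta/\sigma)$ is strictly decreasing.
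Implicit gradients of prices can thus be biased.
The mean has maximum curvature $\varphi(1)\bar h\omega^2$, so the Hessian bound below is sharp up to a constant.

\paragraph{A varying matrix.}
Take $c=0$, $A(\eta)=\eta$, $b=0$, $\mathcal X=[-1,1]$, $\Lambda=[0,1]$, and $\sigma=1$.
If only $v$ is random, the mean price $\mathsf N(-|\eta|)$ has a kink.
If $u$ is random too, the mean price is the entire function
\[
2\mathsf N(\eta)\mathsf N(-\eta)+(2\mathsf N(\eta)-1)\,\frac{\varphi(0)-\varphi(\eta)}{\eta}.
\]
So the noise in $u$ cannot be dropped. By the previous example, neither can the noise in $v$.

\section{Gradient algorithm}

We first differentiate the expected objective, then analyze gradient descent, and then reduce the number of dispatch rounds.

\subsection{Differentiating the expected objective}

Fix one scenario and let $F(\eta)=\E\,h(z^*(\eta,\xi))$.

\begin{theorem}[Analyticity]\label{thm:entire}
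The function $F$ extends to an entire function on $\mathbf C^K$, and
\begin{equation}\label{eq:growth}
|F(\eta+\mathrm iy)|\le\bar h\exp\big(\sqrt2\,\omega\|y\|+\omega^2\|y\|^2\big)
\qquad\text{for all }\eta,y\in\R^K.
\end{equation}
On $\R^K$, we have $\|\nabla^2F\|\le18\bar h\omega^2$ and $\|\nabla^kF\|\le12\bar h\,k!\,\omega^k$ for every $k\ge1$.
\end{theorem}

\begin{proof} Given in Appendix~\ref{app:entire}. \end{proof}

The saddle points of~\eqref{eq:saddle} are the solutions of $\xi\in\Phi_\eta(z)+N_{\cY}(z)$, where $N_{\cY}$ is the normal cone and $\Phi_\eta$ is the monotone map
\[
\Phi_\eta(z)=\sigma^{-1}\big(\nabla c(x)+A(\eta)^T\lambda,\ \ b(\eta)-A(\eta)x+\nu\lambda\big).
\]
Let the columns of $U$ be an orthonormal basis for the directions of the smallest face of $\cY$ that contains $z^*$.
We call $(\eta,\xi)$ \textit{regular} if $\xi-\Phi_\eta(z^*)$ lies in the relative interior of $N_{\cY}(z^*)$ and $U^T\partial\Phi_\eta(z^*)U$ is invertible.
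By Lemma~\ref{lem:regular}, for each $\eta$ almost every pair $(\eta,\xi)$ is regular, and then
\begin{equation}\label{eq:jacobian}
\partial_\xi z^*=U\big(U^T\partial\Phi_\eta(z^*)U\big)^{-1}U^T ,
\end{equation}
which is read as zero at a vertex.
Let $G=\partial_vx^*$ be the upper right block of this matrix.
We define the \textit{score} $\psi(\eta,\xi)\in\R^K$ by
\begin{equation}\label{eq:score}
\psi^Td=\sigma^{-1}\big(v^T(A_dx^*-b_d)-(\lambda^*)^TA_du-2\tr(A_dG)\big).
\end{equation}
Computing it takes one dispatch solve and one matrix inversion.

The \textit{implicit gradient} used in~\cite{DER} is $g(\eta,\xi)=(\partial_\eta z^*)^T\nabla h(z^*)$.
We set $\psi=g=0$ at irregular pairs.
The scarcity example shows that $g$ needs a further hypothesis, which we impose only where stated.

\begin{assumption}[Curvature]\label{as:curv}
The cost $c$ is $m$-strongly convex, and $h$ is continuously differentiable with $\|\nabla h\|\le\ell$ on $\cY$.
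Either $h$ does not depend on $\lambda$, or $\nu\ge m$.
\end{assumption}

The first alternative covers cost and emissions objectives. Neither requires LICQ or strict complementarity.

\begin{theorem}[Unbiased gradients]\label{thm:gradient}
For every $\eta\in\R^K$,
\[
\nabla F(\eta)=\E[h(z^*)\psi],\qquad \E\|\psi\|^2\le\min(2K,D)\,\omega^2 .
\]
Under Assumption~\ref{as:curv}, we also have
\[
\nabla F(\eta)=\E\,g,\qquad \E\|g\|^2\le V:=\ell^2\omega^2\big(\sigma/m+R\sqrt D\big)^2 .
\]
\end{theorem}

\begin{proof} Given in Appendix~\ref{app:gradient}. \end{proof}

\subsection{Gradient descent}

Start from a plan $\eta^0$ that minimizes $\gamma^T\eta$ over $\cH$, and iterate
\begin{equation}\label{eq:step}
\eta^{i+1}=\proj(\eta^i-\alpha y^i),\qquad \alpha=1/(18\bar h\omega^2).
\end{equation}
We consider two choices of direction.

\textbf{Algorithm 1} (\textit{Score gradient descent}).
At each iteration, draw $n$ fresh independent pairs $(s,\xi)$ with $s$ uniform.
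Let $y^i$ be $\gamma$ plus the average of $h(z_s^*(\eta^i,\xi))\,\psi_s(\eta^i,\xi)$ over these pairs.

\textbf{Algorithm 2} (\textit{Implicit gradient descent on fixed scenarios}).
Let $y^i=\gamma+S^{-1}\sum_sg_s(\eta^i,\xi_s)+\tau\zeta^i$, where the $\zeta^i\in\R^K$ are independent standard Gaussian vectors.
Apart from the dither $\tau\zeta^i$, this is the method of~\cite{DER} applied to $\hat J$.

\begin{theorem}[Gradient descent convergence]\label{thm:main}
Let $\epsilon>0$ and $T=\lceil2304\,(\bar h\omega/\epsilon)^2\rceil$.
\begin{enumerate}
\item[(a)] Run Algorithm~1 with $n\ge12\min(2K,D)(\bar h\omega/\epsilon)^2$.
For $i$ uniform on $\{0,\dots,T-1\}$, we have $\E\,\res_J(\eta^i)^2\le\epsilon^2$.
\item[(b)] Let Assumption~\ref{as:curv} hold in each scenario, let $p\in(0,1)$, and suppose $S\ge320KTV/(p^3\epsilon^2)$.
Run Algorithm~2 with $\tau^2=p\epsilon^2/(320K)$.
With probability at least $1-p$ over the perturbation and the dither, $\hat J$ is continuously differentiable near each of $\eta^0,\dots,\eta^{T-1}$, and one of these plans is $\epsilon$-stationary for both $\hat J$ and $J$.
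\end{enumerate}
\end{theorem}

\begin{proof} Given in Appendix~\ref{app:main}. \end{proof}

For given $\bar h$ and $\omega$, the step size and iteration count do not depend on $K$, $N$, $M$, $S$, $m$, or $\nu$.
In part~(b), the curvature $m$ affects only the required number of scenarios.

\paragraph{Small noise.}
Under the full hypotheses of~\cite{DER}, $\nabla J$ is within $O(\sigma)$ of the gradient of the noiseless objective, uniformly on $\cH$ (Lemma~\ref{lem:small}).
Where both theories apply, their notions of stationarity therefore agree up to $O(\sigma)$.

\subsection{Fewer dispatch rounds}

A \textit{round} is a batch of dispatch problems that are specified together and can be solved in parallel.
Algorithms~1 and~2, like the method of~\cite{DER}, use one round per iteration.
Theorem~\ref{thm:entire} allows many iterations to share a round.

\textbf{Algorithm 3} (\textit{Gradient descent with a reused model}).
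In one round, fit a polynomial of degree $q$ to sampled values of $J$ near the current plan.
Take steps~\eqref{eq:step} along its gradient.
Refit when the plan has moved more than a distance $r$ from the last fitting point.
Return $\eta^i$ as soon as $\|\eta^{i+1}-\eta^i\|\le\alpha\epsilon/2$.

\begin{theorem}[Round complexity]\label{thm:rounds}
Let $q\ge1$ be an integer, $p\in(0,1)$, and $\theta=\epsilon/(\bar h\omega)\in(0,1]$.
With the parameters in Appendix~\ref{app:rounds} and with probability at least $1-p$, Algorithm~3 returns an $\epsilon$-stationary plan for $J$ after $O(\theta^{-2})$ steps and at most
\[
1+6144\,\theta^{-1-1/q}
\]
rounds.
Each round contains at most $(2Kq)^{O(q^2)}\theta^{-2-2/q}\log(2/(p\theta))$ dispatch problems.
\end{theorem}

\begin{proof} Given in Appendix~\ref{app:rounds}. \end{proof}

Taking $q=\lceil\log(e/\theta)\rceil$ gives $O(\bar h\omega/\epsilon)$ rounds of quasi-polynomial size.

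\section{Conclusion}

Gaussian uncertainty in costs and right-hand sides makes the expected planning objective analytic, however degenerate the dispatch model is.
Gradient descent then keeps its $O(\epsilon^{-2})$ rate through changes in congestion and jumps in prices, and close to $1/\epsilon$ dispatch rounds suffice.
Our bounds deteriorate as $\sigma\to0$, and the number of solves per round depends on the dimension.
We do not know the smallest number of scenarios for which Theorem~\ref{thm:main}(b) holds, or whether its dither is needed.

\appendix

\section{Technical results on the expected objective}

We prove estimates for a regularized dispatch map, uniformly in the regularization, and then pass to the limit.

\subsection{Regularized dispatch map}

For $\mu>0$, let $z_\mu(\eta,\xi)=(x_\mu,\lambda_\mu)$ solve
\[
\xi\in\Phi_\eta(z)+\mu z+N_{\cY}(z).
\]
For a continuous monotone map on a compact convex set, this solution exists, is unique, and converges as $\mu\downarrow0$ to the least-norm solution $z^*(\eta,\xi)$~\cite[Section~12.2]{FP}.
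At fixed $\eta$, the solutions $z,z'$ for $\xi,\xi'$ satisfy
\begin{equation}\label{eq:monotone}
(\xi-\xi')^T(z-z')\ge\mu\|z-z'\|^2+\frac m\sigma\|x-x'\|^2+\frac\nu\sigma\|\lambda-\lambda'\|^2,
\end{equation}
where $m=0$ if $c$ is merely convex.
Hence $z_\mu$ is monotone and $(1/\mu)$-Lipschitz in $\xi$.

The saddle value of $\mathcal L/\sigma+\mu(\|x\|^2-\|\lambda\|^2)/2$, as a function of $(u,v)$, has gradient $(-x_\mu,\lambda_\mu)$.
A Lipschitz gradient has a symmetric Jacobian almost everywhere.
With~\eqref{eq:monotone}, this gives
\begin{equation}\label{eq:blocks}
Z:=\partial_\xi z_\mu=\begin{bmatrix}P&G\\-G^T&Q\end{bmatrix},
\qquad P=P^T\succeq0,\quad Q=Q^T\succeq0,
\end{equation}
for almost every $\xi$. We suppress $\mu$ in these matrices.

Changing the plan by $d$ adds to $\Phi_\eta$ the map
\[
w_d(z)=B_dz+(0,b_d/\sigma),\qquad
B_d=\frac1\sigma\begin{bmatrix}0&A_d^T\\-A_d&0\end{bmatrix}.
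\]
This map is linear in $d$, and $\|w_d(z)\|\le\omega\|d\|$ on $\cY$. By definition,
\begin{equation}\label{eq:shift}
z=z_\mu(\eta,\xi)\iff z=z_\mu\big(\eta+d,\ \xi+w_d(z)\big).
\end{equation}

\begin{lemma}\label{lem:regular}
For each $\eta$, the pair $(\eta,\xi)$ is regular for almost every $\xi$.
The regular pairs form an open set.
On it, $z^*$ is continuously differentiable, \eqref{eq:jacobian} holds, and $\partial z_\mu\to\partial z^*$ pointwise as $\mu\downarrow0$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be a face of $\cY$ and let $\mathcal N$ be the normal cone at its relative interior points.
Since $\cY$ is a polytope, $\operatorname{span}\mathcal N$ is the orthogonal complement of the directions of $\mathcal F$.
Thus $\Gamma(z,n)=\Phi_\eta(z)+n$ is a $C^1$ map from the $D$-dimensional space $\operatorname{aff}\mathcal F\times\operatorname{span}\mathcal N$ to $\R^D$.
Its critical values form a null set by Sard's theorem.
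The image of the null set $\operatorname{aff}\mathcal F\times\operatorname{relbd}\mathcal N$ is also null.
The derivative of $\Gamma$ is invertible exactly when $U^T\partial\Phi_\eta U$ is.
So every $\xi$ outside these finitely many null sets gives a regular pair.

At a regular pair, apply the implicit function theorem to $\Phi_{\eta'}(z)+\mu z+n=\xi'$.
For $(\eta',\xi',\mu)$ near $(\eta,\xi,0)$, it gives a $C^1$ solution $(z,n)$ in $\operatorname{relint}\mathcal F\times\operatorname{relint}\mathcal N$.
By uniqueness, $z=z_\mu(\eta',\xi')$ for $\mu>0$.
Letting $\mu\downarrow0$ shows that $z=z^*(\eta',\xi')$ for $\mu=0$.
This proves openness, differentiability, and convergence of the Jacobians.
Differentiating $U^T\Phi_\eta(z^*)=U^T\xi$ gives~\eqref{eq:jacobian}.
\end{proof}

\subsection{Analyticity}\label{app:entire}

The next two lemmas bound a complex Jacobian determinant without bounding $Z$.

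\begin{lemma}\label{lem:det}
Let $Z$ be a real matrix with $Z+Z^T\succeq0$.
\begin{enumerate}
\item[(i)] If $B$ is real and skew-symmetric, then $\det(I+BZ)\ge0$.
\item[(ii)] If $C$ is real symmetric, $W$ is Hermitian, and $-C\preceq W\preceq C$, then $|\det(I+WZ)|\le\det(I+CZ)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By continuity, assume $Z+Z^T\succ0$.
Both factors in $I+BZ=(Z^{-1}+B)Z$ have positive definite symmetric part, and hence positive determinant.

(ii) By continuity, assume $C\succ0$.
Replacing $Z$ by $C^{1/2}ZC^{1/2}$ and $W$ by $C^{-1/2}WC^{-1/2}$ reduces the claim to $C=I$.
Then $\det(I+Z)>0$, and $E=(I-W)/2$ satisfies $0\preceq E\preceq I$.
The Cayley transform $Y=(I-Z)(I+Z)^{-1}$ has norm at most one, because $\|(I-Z)y\|\le\|(I+Z)y\|$ for all $y$.
Since $(I+WZ)(I+Z)^{-1}=I-E(I-Y)$,
\[
\frac{\det(I+WZ)}{\det(I+Z)}=\det\big(I-E+E^{1/2}YE^{1/2}\big).
\]
The matrix on the right is the compression of $\operatorname{diag}(I,Y)$ by the isometry $y\mapsto((I-E)^{1/2}y,\,E^{1/2}y)$.
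Its norm is at most one, and so is the modulus of its determinant.
\end{proof}

\begin{lemma}\label{lem:volume}
For $Z$ in~\eqref{eq:blocks} and any real symmetric $C\succeq0$,
\[
\E\det(I+CZ)\le\exp\big(R\|C\|_F+R^2\|C\|^2/2\big).
\]
\end{lemma}

\begin{proof}
The Lipschitz map $\Theta(\xi)=\xi+Cz_\mu(\eta,\xi)$ is injective.
Indeed, if $\xi-\xi'=-C(z-z')$, the left side of~\eqref{eq:monotone} is nonpositive, so $z=z'$ and $\xi=\xi'$.
Writing $\varphi$ also for the Gaussian density on $\R^D$, we have
\[
\varphi(\xi)=\varphi(\Theta)\exp\big(\Theta^TCz_\mu-\|Cz_\mu\|^2/2\big)\le\varphi(\Theta)\,e^{R\|C\Theta\|}.
\]
The Jacobian of $\Theta$ is $I+CZ$, so the area formula gives $\E\det(I+CZ)\le\E e^{R\|C\xi\|}$.
Every $L$-Lipschitz $f$ satisfies $\E e^{f(\xi)}\le e^{\E f(\xi)+L^2/2}$~\cite[Theorem~5.5]{BLM}.
Apply this with $f=R\|C\xi\|$, and use $\E\|C\xi\|\le\|C\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entire}]
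\textit{Step 1: change of variables.}
Let $F_\mu(\eta)=\E\,h(z_\mu(\eta,\xi))$, and fix $\eta,d\in\R^K$.
By~\eqref{eq:shift}, the Lipschitz map $\xi\mapsto\xi+w_d(z_\mu(\eta,\xi))$ has the Lipschitz inverse $\xi'\mapsto\xi'-w_d(z_\mu(\eta+d,\xi'))$.
Its Jacobian determinant $\det(I+B_dZ)$ is nonnegative by Lemma~\ref{lem:det}(i), so no absolute value appears when we change variables:
\begin{equation}\label{eq:ramer}
F_\mu(\eta+d)=\E\Big[h(z)\exp\big(-\xi^Tw_d(z)-\tfrac12w_d(z)^Tw_d(z)\big)\det(I+B_dZ)\Big].
\end{equation}
Here $z=z_\mu(\eta,\xi)$ and $Z$ are bounded and do not depend on $d$.
The right side is therefore entire in $d\in\mathbf C^K$.
The extensions obtained from different base points $\eta$ agree on $\R^K$, so they coincide.

\textit{Step 2: growth.}
Set $d=\mathrm iy$.
The exponential in~\eqref{eq:ramer} has modulus $e^{\|w_y(z)\|^2/2}\le e^{\omega^2\|y\|^2/2}$.
The matrix $W=\mathrm iB_y$ is Hermitian with absolute value $C=(B_y^TB_y)^{1/2}$, which is real.
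Moreover, $R\|C\|\le\omega\|y\|$ and $R\|C\|_F\le\sqrt2\,\omega\|y\|$.
Lemmas~\ref{lem:det}(ii) and~\ref{lem:volume} now give~\eqref{eq:growth} for $F_\mu$.

\textit{Step 3: limits.}
Suppose a sequence of entire functions satisfies~\eqref{eq:growth} and converges pointwise on $\R^K$.
By Montel's theorem and the identity theorem, it converges locally uniformly on $\mathbf C^K$, with all derivatives, to an entire function satisfying~\eqref{eq:growth}.
For continuous $h$, dominated convergence gives $F_\mu\to F$ on $\R^K$, which proves the claim for such $h$.
By the same argument, the class of $h:\cY\to[-\bar h,\bar h]$ for which the claim holds is closed under pointwise limits of sequences.
It therefore contains all Borel functions with these values.

\textit{Step 4: derivatives.}
For a real unit vector $d$, apply Cauchy's estimate to $t\mapsto F(\eta+td)$ on the circle $|t|=r/\omega$:
\[
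|\nabla^kF(\eta)[d,\dots,d]|\le\bar h\,k!\,(\omega/r)^k\,e^{\sqrt2r+r^2}.
\]
By Banach's theorem, the norm of a symmetric multilinear form on a Euclidean space is attained at equal arguments.
Taking $r=1$ gives the constant $e^{1+\sqrt2}<12$.
Taking $k=2$ and $r=1/\sqrt2$ gives $4e^{3/2}<18$.
\end{proof}

\subsection{Unbiased gradients}\label{app:gradient}

\begin{lemma}\label{lem:moment}
Let $(x,\lambda)=z_\mu(\eta,\xi)$ and $\Sigma=vx^T-\lambda u^T-2G^T$. For every $W\in\R^{M\times N}$,
\[
\E\langle W,\Sigma\rangle^2\le2R^2\|W\|_F^2,\qquad
\E\|\Sigma\|_F^2\le R^2D,\qquad
\E\|G\|_F^2\le R^2D .
\]
\end{lemma}

\begin{proof}
For a Lipschitz field $f:\R^D\to\R^D$, write $\delta f=\xi^Tf-\tr\partial f$.
Gaussian integration by parts~\cite[Proposition~1.3.1]{Nualart} gives
\[
\E[\delta f_1\,\delta f_2]=\E[f_1^Tf_2]+\E\tr(\partial f_1\,\partial f_2).
\]
Take $f_1=(W^T\lambda,0)$ and $f_2=(0,-Wx)$. By~\eqref{eq:blocks},
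\[
\delta f_1=\lambda^TWu+\tr(WG),\qquad \delta f_2=-v^TWx+\tr(WG).
\]
Also $f_1^Tf_2=0$ and $\tr(\partial f_1\,\partial f_2)=-\tr(W^TQWP)\le0$.
Hence $\E[\delta f_1\,\delta f_2]\le0$, and
\begin{equation}\label{eq:cancel}
\E\langle W,\Sigma\rangle^2=\E(\delta f_1+\delta f_2)^2\le\E(\delta f_1-\delta f_2)^2=\E(\lambda^TWu+v^TWx)^2 .
\end{equation}
No derivative of $z_\mu$ remains on the right.
That side is at most $R^2\,\E(\|Wu\|^2+\|W^Tv\|^2)=2R^2\|W\|_F^2$, which proves the first bound.

Next, $\|\lambda u^T\pm vx^T\|_F\le R\|\xi\|$.
Summing~\eqref{eq:cancel} over the standard basis of $\R^{M\times N}$ gives the second bound.
The third follows from $2G^T=(vx^T-\lambda u^T)-\Sigma$ and the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
\textit{Score.}
Differentiating~\eqref{eq:ramer} at $d=0$ gives $\nabla F_\mu=\E[h(z_\mu)\psi_\mu]$, where
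\[
\psi_\mu^Td=-\xi^Tw_d(z_\mu)+\tr(B_dZ)=\sigma^{-1}\big(\langle A_d,\Sigma\rangle-v^Tb_d\big).
\]
By Lemma~\ref{lem:moment}, each coordinate of $\psi_\mu$ has $L^2$ norm at most $(\sqrt2aR+\beta)/\sigma\le\sqrt2\,\omega$.
In addition, $\|\psi_\mu\|\le(a\|\Sigma\|_F+\beta\|v\|)/\sigma$, whose $L^2$ norm is at most $\omega\sqrt D$.
So $\E\|\psi_\mu\|^2\le\min(2K,D)\omega^2$.

By Lemma~\ref{lem:regular}, $\psi_\mu\to\psi$ almost surely, and Fatou's lemma gives the same bound for $\psi$.
If $h$ is continuous, $h(z_\mu)\psi_\mu$ converges almost surely and is bounded in $L^2$, so its mean converges to $\E[h(z^*)\psi]$.
Step~3 above gives $\nabla F_\mu\to\nabla F$, which proves the formula.
Both sides pass to bounded pointwise limits in $h$, by Step~3 and dominated convergence.
The formula thus holds for Borel $h$.

\textit{Implicit gradient.}
By~\eqref{eq:shift},
\[
z_\mu(\eta+d,\xi)=z_\mu\big(\eta,\ \xi-w_d(z_\mu(\eta+d,\xi))\big).
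\]
So $z_\mu$ is $(\omega/\mu)$-Lipschitz in $\eta$, and $(\partial_\eta z_\mu)d=-Zw_d(z_\mu)$ wherever $Z$ exists.
Let $g_\mu=(\partial_\eta z_\mu)^T\nabla h(z_\mu)$.
Dominated convergence gives $\nabla F_\mu=\E\,g_\mu$.

Varying only $u$ in~\eqref{eq:monotone} gives $\|P\|\le\sigma/m$.
If $\nu\ge m$, varying only $v$ gives $\|Q\|\le\sigma/m$.
If $h$ does not depend on $\lambda$, only the blocks $P$ and $G$ enter $g_\mu$.
In either case $\|g_\mu\|\le\ell\omega(\sigma/m+\|G\|_F)$, so $\E\|g_\mu\|^2\le V$ by Lemma~\ref{lem:moment}.
By Lemma~\ref{lem:regular}, $g_\mu\to g$ almost surely, and we pass to the limit as before.
\end{proof}

\subsection{Small noise}

\begin{lemma}\label{lem:small}
Let $\nu=0$, let $c$ be strongly convex with Lipschitz Hessian, and let $h$ have Lipschitz gradient.
Suppose that at every $\eta\in\cH$ the noiseless dispatch is feasible and its solution $z^0(\eta)$ satisfies LICQ and strict complementarity.
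Take $\mathcal X=[-\bar x,\bar x]^N$ and $\Lambda=[0,\bar\lambda]^M$ with $\bar x,\bar\lambda>\max_{\cH}\|z^0\|_\infty$.
Then $\sup_{\cH}\|\nabla F-\nabla(h\circ z^0)\|=O(\sigma)$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
The implicit function theorem and compactness give $\rho>0$ with the following property.
For $\eta$ within distance $\rho$ of $\cH$ and $\|\sigma\xi\|\le\rho$, problem~\eqref{eq:dispatch} has a unique primal-dual solution.
This solution stays below the caps and has a Lipschitz Jacobian in $(\eta,\sigma\xi)$.
It is an isolated point of the convex set of saddle points, so it equals $z^*$.

Write $F=F_1+F_2$, where $F_1$ is the contribution of the event $\|\sigma\xi\|\le\rho$.
The complement has probability $O(\sigma^4)$.
Hence $\nabla F_1=\nabla(h\circ z^0)+O(\sigma)$, the gradient $\nabla F_1$ is $O(1)$-Lipschitz, and $|F_2|=O(\sigma^4)$.
By Theorem~\ref{thm:entire}, $\nabla F_2$ is $O(\sigma^{-2})$-Lipschitz within distance $\rho$ of $\cH$.
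A difference quotient with step $\sigma^3$ gives $\|\nabla F_2\|=O(\sigma^4/\sigma^3+\sigma^3/\sigma^2)=O(\sigma)$ on $\cH$.
\end{proof}

\section{Technical results on gradient descent}

\subsection{Gradient descent convergence}\label{app:main}

By Theorem~\ref{thm:entire}, $\nabla J$ is $(1/\alpha)$-Lipschitz.
The choice of $\eta^0$ gives $J(\eta^0)-\min_{\cH}J\le2\bar h$.

\begin{lemma}\label{lem:descent}
For any directions in~\eqref{eq:step}, let $e_i=\|y^i-\nabla J(\eta^i)\|$ and $\chi_i=\|\eta^{i+1}-\eta^i\|/\alpha$. Then
\begin{equation}\label{eq:descent}
J(\eta^{i+1})\le J(\eta^i)-\alpha\chi_i(\chi_i/2-e_i),\qquad \res_J(\eta^i)\le\chi_i+e_i .
\end{equation}
For $T$ as in Theorem~\ref{thm:main},
\begin{equation}\label{eq:average}
\frac1T\sum_{i<T}\res_J(\eta^i)^2\le\frac{\epsilon^2}8+\frac{10}T\sum_{i<T}e_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
The projection satisfies $(y^i)^T(\eta^{i+1}-\eta^i)\le-\alpha\chi_i^2$.
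Inserting this in the quadratic upper bound for $J$ gives the first inequality.
The second holds because projection is nonexpansive.
Since $\chi_ie_i\le\chi_i^2/4+e_i^2$, summing the first inequality gives $\sum\chi_i^2\le8\bar h/\alpha+4\sum e_i^2$.
Therefore $\sum\res_J(\eta^i)^2\le16\bar h/\alpha+10\sum e_i^2$.
Finally, $16\bar h/\alpha=288\bar h^2\omega^2\le T\epsilon^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Conditionally on $\eta^i$, Theorem~\ref{thm:gradient} shows that $y^i$ is unbiased and that $\E e_i^2\le\bar h^2\omega^2\min(2K,D)/n\le\epsilon^2/12$.
Take expectations in~\eqref{eq:average} and use $1/8+10/12<1$.

(b) Let $\hat g(\eta)=\gamma+S^{-1}\sum_sg_s(\eta,\xi_s)$.
For fixed $\eta$, Theorem~\ref{thm:gradient} and independence give
\begin{equation}\label{eq:fixed}
\E\|\hat g(\eta)-\nabla J(\eta)\|^2\le V/S .
\end{equation}
The iterates depend on the $\xi_s$, so we compare two laws for $(\xi_1,\dots,\xi_S,y^0,\dots,y^{T-1})$.
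Let $\mathbb P_1$ be the law under Algorithm~2.
Let $\mathbb P_0$ be the law when $y^i=\nabla J(\eta^i)+\tau\zeta^i$ instead.
Under $\mathbb P_0$ the iterates are independent of the $\xi_s$, and three facts follow.
\begin{itemize}
\item By Lemma~\ref{lem:regular}, all pairs $(\eta^i,\xi_s)$ are almost surely regular. Then $\hat J$ is $C^1$ near each $\eta^i$, with gradient $\hat g(\eta^i)$.
\item By Markov's inequality, $T^{-1}\sum e_i^2\le4K\tau^2/p=\epsilon^2/80$ with probability at least $1-p/4$. Then~\eqref{eq:average} gives some $i<T$ with $\res_J(\eta^i)\le\epsilon/2$.
\item By~\eqref{eq:fixed}, $\|\hat g(\eta^i)-\nabla J(\eta^i)\|\le\epsilon/2$ for all $i<T$, except with probability at most $4TV/(S\epsilon^2)\le p/4$.
\end{itemize}
Since $|\res_{\hat J}-\res_J|\le\|\nabla\hat J-\nabla J\|$, the conclusion of~(b) holds on an event of $\mathbb P_0$-probability at least $1-p/2$.

The $\xi_s$ have the same distribution under both laws.
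Given them and the earlier directions, $y^i$ is Gaussian with covariance $\tau^2I$ under both, with mean $\nabla J(\eta^i)$ or $\hat g(\eta^i)$.
The chain rule for relative entropy and~\eqref{eq:fixed} give
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)
=\sum_{i<T}\frac{\E_{\mathbb P_0}\|\hat g(\eta^i)-\nabla J(\eta^i)\|^2}{2\tau^2}
\le\frac{TV}{2S\tau^2}\le\frac{p^2}2 .
\]
By Pinsker's inequality, the probability of any event differs by at most $p/2$ between the two laws.
\end{proof}

\subsection{Round complexity}\label{app:rounds}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $\mathcal I=\{k\in\mathbf Z_{\ge0}^K:\|k\|_1\le q\}$, so $|\mathcal I|\le(K+1)^q$. Set
\[
r=\frac1\omega\Big(\frac{\theta}{96(q+3)}\Big)^{1/q},\qquad
t=\frac{r}{|\mathcal I|\,2^qq^{q+2}},\qquad
\delta=12\bar h(\omega qt)^{q+1}.
\]
At a fitting point $\bar\eta$, let $f(d)=J(\bar\eta+d)-\gamma^T(\bar\eta+d)$.
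For each $k\in\mathcal I$, estimate $f(tk)$ by averaging $h(z_s^*(\bar\eta+tk,\xi))$ over fresh pairs $(s,\xi)$.
Let $\Pi$ be the polynomial of total degree at most $q$ that interpolates these estimates.
The algorithm uses $y^i=\gamma+\nabla\Pi(\eta^i-\bar\eta)$.
Call the round \textit{accurate} if every estimate has error at most $\delta$.

\textit{Step 1: model error.}
Let $f_q$ be the Taylor polynomial of $f$ of degree $q$ at zero.
Since $f$ is an average of functions covered by Theorem~\ref{thm:entire}, we have $|f(tk)-f_q(tk)|\le\delta$ for $k\in\mathcal I$, and
\[
\|\nabla f(d)-\nabla f_q(d)\|\le12(q+1)\bar h\omega(\omega r)^q\qquad\text{for }\|d\|\le r .
\]
In an accurate round, $|\Pi-f_q|\le2\delta$ at all nodes.
Newton's forward difference formula then gives
\[
(\Pi-f_q)(d)=\sum_{k\in\mathcal I}a_k\prod_{j=1}^K\binom{d_j/t}{k_j},\qquad |a_k|\le2^{q+1}\delta .
\]
Each product consists of at most $q$ factors of the form $(d_j/t-l)/(l+1)$ with $l\ge0$.
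For $\|d\|\le r$, each factor has modulus at most $r/t$ and gradient of norm at most $1/t$. Hence
\[
\|\nabla(\Pi-f_q)(d)\|\le|\mathcal I|\,2^{q+1}\delta\,q\,r^{q-1}t^{-q}=24\bar h\omega(\omega r)^q .
\]
Adding the two bounds gives $e_i\le12(q+3)\bar h\omega(\omega r)^q=\epsilon/8$.

\textit{Step 2: counting.}
Suppose all rounds so far are accurate.
By~\eqref{eq:descent}, a returned plan has $\res_J\le5\epsilon/8$.
Every other step has $\chi_i>\epsilon/2$, and so lowers $J$ by at least
\[
\frac\epsilon8\,\|\eta^{i+1}-\eta^i\|\ge\frac{\alpha\epsilon^2}{16}.
\]
There are thus at most $576\,\theta^{-2}$ such steps, and their total length is at most $16\bar h/\epsilon$.
The plan travels more than $r$ between consecutive rounds.
Since $(96(q+3))^{1/q}\le384$, the number of rounds is at most
\[
1+\frac{16\bar h}{\epsilon r}\le\bar T:=1+6144\,\theta^{-1-1/q}.
\]

\textit{Step 3: sampling.}
By Hoeffding's inequality, $\lceil2(\bar h/\delta)^2\log(2|\mathcal I|\bar T/p)\rceil$ samples per node make a round accurate with conditional probability at least $1-p/\bar T$.
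With probability at least $1-p$, none of the first $\lfloor\bar T\rfloor$ rounds is inaccurate, and Step~2 shows that the algorithm stops within them.
Substituting the values of $\delta$, $t$, and $r$ gives the stated size of a round.
\end{proof}

\end{document}
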